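# Iterated Belief Update as World-by-World Revision: Representation and Limits of Axiomatization

Claude

*Autonomous unpublished manuscript*

## Abstract

A single belief update is a disjunction of revisions, carried out separately from the possible worlds of the belief set. We ask which postulates make this true for sequences of inputs, when the revisions obey a set $\Sigma$ of the Darwiche–Pearl (DP) postulates and the language has finitely many variables.

Suppose first that $\Sigma$ omits (C2) and contains both or neither of (C3) and (C4). We prove a representation theorem: the first six KM postulates and the update versions of $\Sigma$ are complete, provided that (C4) is strengthened when (C1) is present. If $\Sigma$ contains (C2) and there are at least two variables, no sound set of postulates of bounded iteration depth is complete, even among operators satisfying all the KM and DP postulates for update.

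When $\Sigma$ contains both (C1) and (C2), we measure the obstacle for operators whose belief states are partial orders. Postulates of depth triply exponential in the number of variables are necessary and sufficient, and the same holds for the number of belief sets they compare. Deciding whether such an operator, given as a list of exceptions to the lexicographic rule, is a disjunction of these revisions is EXPSPACE-complete.

## Introduction

The AGM postulates (Alchourrón, Gärdenfors, and Makinson 1985) describe revision, which minimizes one ordering of the possible worlds. The KM postulates (Katsuno and Mendelzon 1991) describe update, which minimizes a separate ordering for each world that the agent considers possible and collects the results. In this sense, update is revision performed world by world.

Darwiche and Pearl (1997) extended revision to sequences of inputs. Their postulates (C1)–(C4) mention only two consecutive inputs, and each corresponds to a simple condition on how the ordering of two worlds may change.

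There are two approaches to transferring this theory to update. Rodrigues (2015) imposes the pairwise conditions on the ordering of each world; see also Fermé and Gonçalves (2023). Guan et al. (2023) object that the second update is then applied to the initial beliefs. They state the KM and DP postulates for belief states instead, so that each update starts from the result of the previous one; see also Fang et al. (2024). Their semantic conditions compare the minimal worlds of whole collections of orderings, and do not say how an individual ordering evolves.

One would like both features: each ordering should change as Darwiche and Pearl prescribe, and the current beliefs should come from the current orderings. The postulates of Guan et al. do not guarantee this.

**Example 1.** A parcel lies on one of four shelves, $x_1,x_2$ upstairs or $y_1,y_2$ downstairs. A robot ranks the shelves, and obeys an instruction by using the best shelf allowed. Write $<$ for "is preferred to". Initially the agent knows only that $x_1<y_1$ and $y_2<x_2$. After the instruction "downstairs", she knows only that both downstairs shelves precede both upstairs shelves. After the further instruction "upstairs", she knows only that $x_2<y_1$ and $x_1<y_2$. These changes respect all the KM and DP postulates for update (Lemma 1).

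The third instruction is "anywhere but $x_2$", and the agent regards $y_1$ as a possible outcome. A robot that chooses $y_1$ must have $x_2<x_1$ and $y_1<y_2$. Under the DP conditions, neither comparison was affected by the earlier instructions. Its initial ranking therefore contained the cycle $x_1<y_1<y_2<x_2<x_1$. So no ranking accounts for this outcome. ∎

This paper asks which postulates are missing. For a set $\Sigma$ of DP postulates, call an update operator *$\Sigma$-decomposable* if, along all input sequences, its beliefs are the disjunction of the beliefs of a fixed family of AGM revision processes obeying $\Sigma$. Our contributions, for finite propositional languages, are as follows.

We first axiomatize $\Sigma$-decomposability when $\Sigma$ omits (C2) and treats (C3) and (C4) as a pair. Postulates about two consecutive inputs suffice (Theorem 3).

We then show that, once $\Sigma$ contains (C2) and there are at least two variables, no bound on the number of consecutive inputs suffices (Theorem 4).

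Finally, let $\Sigma$ contain (C1) and (C2), as the full DP set does, and consider operators whose states are partial orders. Over $n$ variables, a complete system needs postulates about sequences of $2^{2^{2^{\Theta(n)}}}$ inputs, and this length is enough (Theorem 5). For operators given by their exceptions to the lexicographic rule, decomposability is EXPSPACE-complete (Theorem 6).

All proofs are in the Appendix.

## Formal Preliminaries

The language has $n$ variables, and $\mathcal M$ is the set of its $N=2^n$ worlds. We identify a sentence with its set of models, and consider only consistent inputs and belief sets. Thus an *input* is a nonempty set $X\subseteq\mathcal M$, with complement $\overline X$, and each belief state $S$ has a nonempty belief set $\mathtt B(S)\subseteq\mathcal M$.

An operator $\triangledown$ maps a state and an input to a state. A *history* is a finite sequence $\sigma$ of inputs, and $S\triangledown\sigma$ is the result of applying them in turn. Two states, possibly of different operators, *agree on* a set $H$ of histories if they yield the same belief set after each history in $H$.

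Partial and linear *orders* are strict. The *ordinal sum* $Q\oplus Q'$ places all of $Q$ before all of $Q'$, and a set used as a summand is an antichain. The lexicographic rule (cf. Nayak, Pagnucco, and Peppas 2003) is
$$\mathrm{lex}(Q,X)=Q|_X\oplus Q|_{\overline X}.$$

## Background

### Iterated Belief Revision

For total preorders $\le$ and $\le'$ and an input $X$, the DP conditions are:

- **(CR1)** $\le$ and $\le'$ coincide on $X$.
- **(CR2)** $\le$ and $\le'$ coincide on $\overline X$.
- **(CR3)** If $p\in X$, $w\notin X$ and $p<w$, then $p<'w$.
- **(CR4)** If $p\in X$, $w\notin X$ and $p\le w$, then $p\le' w$.

**Theorem 1** (Darwiche and Pearl 1997). *An operator $\circ$ satisfies the AGM postulates for belief states iff its states can be assigned total preorders with $\mathtt B(S)=\min(\mathcal M,\le_S)$ and $\mathtt B(S\circ X)=\min(X,\le_S)$. It then satisfies (C$i$) iff $\le_S$ and $\le_{S\circ X}$ always satisfy (CR$i$).*

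### The Postulates for Update on Belief States

Our conventions build in (U3$\triangledown$) and (U4$\triangledown$), which express consistency and independence of syntax. In set notation, the other postulates of Guan et al. (2023) are:

- **(U1$\triangledown$)** $\mathtt B(S\triangledown X)\subseteq X$.
- **(U2$\triangledown$)** If $\mathtt B(S)\subseteq X$, then $\mathtt B(S\triangledown X)=\mathtt B(S)$.
- **(U5$\triangledown$)** If $X\cap Y\neq\emptyset$, then $\mathtt B(S\triangledown X)\cap Y\subseteq\mathtt B(S\triangledown(X\cap Y))$.
- **(U6$\triangledown$)** If $\mathtt B(S\triangledown X)\subseteq Y$ and $\mathtt B(S\triangledown Y)\subseteq X$, then $\mathtt B(S\triangledown X)=\mathtt B(S\triangledown Y)$.
- **(U7$\triangledown$)** If $|\mathtt B(S)|=1$, then $\mathtt B(S\triangledown X)\cap\mathtt B(S\triangledown Y)\subseteq\mathtt B(S\triangledown(X\cup Y))$.
- **(U8$\triangledown$)** There are states $S_w$ with $\mathtt B(S_w)=\{w\}$ such that $\mathtt B(S\triangledown X)=\bigcup_{w\in\mathtt B(S)}\mathtt B(S_w\triangledown X)$ for all $X$.
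- **(C1$\triangledown$)** If $Y\subseteq X$, then $\mathtt B(S\triangledown X\triangledown Y)=\mathtt B(S\triangledown Y)$.
- **(C2$\triangledown$)** If $Y\subseteq\overline X$, then $\mathtt B(S\triangledown X\triangledown Y)=\mathtt B(S\triangledown Y)$.
- **(C3$\triangledown$)** If $\mathtt B(S\triangledown Y)\subseteq X$, then $\mathtt B(S\triangledown X\triangledown Y)\subseteq X$.
- **(C4$\triangledown$)** If $\mathtt B(S\triangledown Y)$ meets $X$, then so does $\mathtt B(S\triangledown X\triangledown Y)$.

We call (U1$\triangledown$)–(U8$\triangledown$) and (C1$\triangledown$)–(C4$\triangledown$) *the twelve postulates*. The revision postulates (C1)–(C4) are the last four with $\circ$ in place of $\triangledown$.

## Decomposable Update on Belief States

### Disjunctions of Revisions

Let $\Sigma$ be a subset of $\mathrm{DP}=\{\mathrm{C1},\mathrm{C2},\mathrm{C3},\mathrm{C4}\}$. Call $\Sigma$ *balanced* if it contains both or neither of (C3) and (C4). On linear orders, (CR3) and (CR4) are the same condition.

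**Definition 1.** A total preorder $\le'$ is a *$\Sigma$-successor* of $\le$ under $X$ if $\min(\mathcal M,\le')=\min(X,\le)$ and (CR$i$) holds for each (C$i$) in $\Sigma$.

A *$\Sigma$-reviser* $r$ assigns a total preorder $\le_\sigma$ to every history, so that $\le_{\sigma X}$ is always a $\Sigma$-successor of $\le_\sigma$ under $X$. Its beliefs are $b_r(\sigma)=\min(\mathcal M,\le_\sigma)$. It is *linear* if none of its preorders has ties.

By Theorem 1, the functions $b_r$ are exactly the functions $\sigma\mapsto\mathtt B(S\circ\sigma)$ for AGM operators satisfying $\Sigma$.

**Definition 2.** A state $S$ is *$\Sigma$-decomposable* if there is a set $\mathcal R$ of $\Sigma$-revisers such that
$$\mathtt B(S\triangledown\sigma)=\bigcup_{r\in\mathcal R}b_r(\sigma)\qquad\text{for every history }\sigma .$$
An operator is $\Sigma$-decomposable if all its states are.

A *Horn law* has the form "if $\mathtt B(S\triangledown\sigma_i)\subseteq Y_i$ for $i=1,\dots,k$, then $\mathtt B(S\triangledown\sigma)\subseteq Y$". It derives a belief from other beliefs, and never from the absence of a belief.

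**Theorem 2.** *For balanced $\Sigma$, the following are equivalent for a state $S$:*

1. *$S$ is $\Sigma$-decomposable;*
2. *$S$ is $\Sigma$-decomposable using only linear revisers;*
3. *$S$ satisfies every Horn law that holds for the beliefs of all $\Sigma$-revisers.*

A linear reviser believes exactly one world at each time. So (2) extends the distributive idea of (U8$\triangledown$) to sequences: each reviser follows one candidate for the actual world. Condition (3) says that the operator inherits all Horn consequences of the theory of revision.

### Representation Theorem

We need one strengthening of (C4$\triangledown$). It says that an outcome compatible with $X$ remains possible when $X$ is received first.

- **(C4$^+\triangledown$)** $\mathtt B(S\triangledown Y)\cap X\subseteq\mathtt B(S\triangledown X\triangledown Y)$.

**Theorem 3.** *Let $\Sigma$ be balanced and omit (C2). An operator is $\Sigma$-decomposable iff it satisfies (U1$\triangledown$)–(U6$\triangledown$) and the postulates listed below.*

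| $\Sigma$ | Additional postulates |
|---|---|
| $\emptyset$ | none |
| {C1} | (C1$\triangledown$) |
| {C3, C4} | (C3$\triangledown$), (C4$\triangledown$) |
| {C1, C3, C4} | (C1$\triangledown$), (C3$\triangledown$), (C4$^+\triangledown$) |

In particular, the two DP postulates that Guan et al. found compatible with every initial state have an exact pairwise semantics. The strengthening in the last row cannot be omitted.

**Example 2.** Let $\mathcal M=\{w,p,q,z\}$ and $X=\{w,p,q\}$. A state is a pair of total preorders, and its beliefs are their minimal worlds. Let $S$ consist of $w<p\approx z<q$ and $q<p<w<z$. On input $X$, change the first to $w<z<p<q$ and keep the second. In all other steps, change each preorder lexicographically.

Each preorder obeys (CR1)–(CR3), so (U1$\triangledown$)–(U6$\triangledown$) and (C1$\triangledown$)–(C3$\triangledown$) hold. Postulate (C4$\triangledown$) holds at the exceptional step because the second preorder ranks $z$ last. But for $Y=\{p,q,z\}$, we have $p\in\mathtt B(S\triangledown Y)\cap X$ and $\mathtt B(S\triangledown X\triangledown Y)=\{q,z\}$. ∎

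### Comparison to Earlier Approaches

Linear revisers arise directly when the two earlier approaches are combined. Suppose that a partial preorder has, for every input $X$, a successor with two properties. It agrees with the old preorder on $X$, as in Rodrigues's version of (CR1). It also places some world of $X$ strictly below all others, as faithfulness to the latest beliefs requires in Guan et al. Taking $|X|=2$ shows that the old preorder is linear. Definition 2 allows several such orders to arrive at the same world without being merged.

The one-step content of Theorem 3 is classical. Aizerman and Malishevski (1981) represent path-independent choice functions as unions of linear ones. Lehmann and Magidor (1992) show that ranked and preferential models yield the same entailments between conditionals. Our proof uses the usual greedy construction of linear orders. The new step is to link these orders, both forwards and backwards, across updates.

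## Non-axiomatizability Results for Iterated Belief Update

We place no restriction on the syntax of postulates.

**Definition 3.** A *postulate* is a condition on states, and an operator satisfies it if all its states do.

- It has *depth* at most $d$ if its truth at $S$ depends only on the sets $\mathtt B(S\triangledown\sigma)$ with $|\sigma|\le d$.
- It has *width* at most $d$ if it is a possibly infinite conjunction of conditions, each depending only on $\mathtt B(S\triangledown\sigma)$ for at most $d$ fixed histories $\sigma$.
- It is *$\Sigma$-sound* if it holds in every $\Sigma$-decomposable operator that satisfies the twelve postulates.

The postulates in Theorem 3 have depth at most two. Postulates with variables for arbitrary input sequences, in the style of Lehmann (1995), have unbounded depth but small width.

Our counterexamples carry one partial order per state. Such states were studied for revision by Benferhat, Lagrue, and Papini (2005).

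**Definition 4.** Passing from a partial order $Q$ to a partial order $Q'$ is a *move under $X$* if:

- $\min(\mathcal M,Q')=\min(X,Q)$;
- every added comparison is $p<w$ with $p\in X$ and $w\notin X$;
- every deleted comparison is $w<p$ with $p\in X$ and $w\notin X$.

An operator is *order-based* if each state carries a partial order whose minimal worlds are its belief set, and each step is a move. It is *plain* if, in addition, its states are exactly the partial orders on $\mathcal M$.

Lexicographic steps are moves. Between linear orders, moves are exactly the steps to DP-successors.

**Lemma 1.** *Every order-based operator satisfies the twelve postulates and (C4$^+\triangledown$).*

By Theorem 3, every such operator is {C1, C3, C4}-decomposable. The situation changes when the revisers must obey (C2).

**Theorem 4.** *Let $\Sigma$ contain (C2), and let $n\ge2$. For every $d$, there is an order-based operator with finitely many states that satisfies all $\Sigma$-sound postulates of depth at most $d$ and is not $\Sigma$-decomposable.*

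Hence, for balanced $\Sigma$ and $n\geq 2$, decomposability has an axiomatization of bounded depth exactly when $\Sigma$ omits (C2).

The proof delays the second step of Example 1 by storing a counter in the state. Plain operators have no such extra memory, and have at most $2^{N^2}$ states. Nevertheless, the postulates they require are doubly exponential in $N$.

**Theorem 5.** *Let $\Sigma$ contain (C1) and (C2).*

1. *There is $c>0$ such that, for all sufficiently large $n$, some plain operator is not $\Sigma$-decomposable, yet satisfies every $\Sigma$-sound postulate whose depth or width is at most $2^{2^{cN}}$.*
2. *There is a set of $\Sigma$-sound postulates, of depth and width $2^{2^{O(N^2)}}$, which a plain operator satisfies iff it is $\Sigma$-decomposable.*

An *exception list* consists of an explicit list of the worlds and a list of moves $(Q,X,Q')$, at most one for each pair $(Q,X)$. It defines the plain operator that makes these moves and is lexicographic elsewhere.

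**Theorem 6.** *Let $\Sigma$ contain (C1) and (C2). Deciding whether an exception list defines a $\Sigma$-decomposable operator is EXPSPACE-complete.*

## Discussions

These results concern a different obstacle from the incompatibility found by Guan et al. Theirs arises when several preorders must be replaced by one. Decomposability alone imposes no such requirement: from any collection of preorders, one can take all linear extensions and update each lexicographically. Our counterexamples already satisfy all twelve postulates.

The obstacle here is that revisers preserve correlations between comparisons which their disjunction does not display. In Example 1, the implication "if $y_1<y_2$, then $x_1<x_2$" survives the first step, although no single further update reveals it. The proofs of Theorems 5 and 6 use such correlations to store the set of reachable states of an exponentially large automaton.

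Theorem 2 also gives the results a meaning within revision. The Horn consequences of AGM with (C1), (C3) and (C4) follow from the two-step postulates of Theorem 3. The Horn consequences of AGM with all four DP postulates do not follow from those of any bounded depth, although that theory is itself axiomatized at depth two.

Earlier limits on axiomatizing belief change concern distance-based revision (Ben-Naim 2006) and minimization over classes of partial orders (Turán and Yaggie 2015). Here every individual step has a simple description, and the difficulty comes from iteration.

## Conclusions

For balanced sets of DP postulates without (C2), we have characterized the update operators that are disjunctions of iterated revisions. With (C2) and at least two variables, no characterization of bounded depth exists. With (C1) and (C2), the depth and width needed for plain operators are triply exponential in the number of variables, and recognition from exception lists is EXPSPACE-complete.

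We have not settled the four unbalanced sets that omit (C2), nor the quantitative questions when (C2) is present without (C1).

## Appendix: Supplemental Proofs

A reviser $r$ *fits* $S$ if $b_r(\tau)\subseteq\mathtt B(S\triangledown\tau)$ for all $\tau$. It *witnesses* $(\sigma,x)$ if it fits $S$ and $x\in b_r(\sigma)$. Thus $S$ is decomposable iff every pair $(\sigma,x)$ with $x\in\mathtt B(S\triangledown\sigma)$ has a witness.

Decomposability passes from $S$ to $S\triangledown X$, by shifting the revisers. It also passes from $\Sigma$ to any subset of $\Sigma$.

### Proof of Theorem 2

(1 ⇒ 2) Take a witness for $(\sigma,x)$. Break the ties in all its preorders by one fixed linear order that begins with $x$. This preserves (CR1), (CR2) and the equation for minimal worlds in Definition 1.

Suppose that (C3) and (C4) are in $\Sigma$, and that $p\in X$ precedes $w\notin X$ after tie-breaking. If the original comparison was strict, (CR3) keeps it strict. Otherwise the fixed order favours $p$, and (CR4) ensures that $p$ again precedes $w$. So we obtain a linear $\Sigma$-reviser. Its beliefs are contained in those of the original witness, and it believes $x$ at $\sigma$.

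(2 ⇒ 3) If a union satisfies the premises of a Horn law, so does each member. Each member then satisfies the conclusion, and hence so does the union.

(3 ⇒ 1) Suppose that $x\in\mathtt B(S\triangledown\sigma)$ has no witness. The $\Sigma$-revisers form a closed subset of a product of finite discrete spaces. By compactness, there are $\sigma_1,\dots,\sigma_k$ such that the inclusions $b_r(\sigma_i)\subseteq\mathtt B(S\triangledown\sigma_i)$ imply $b_r(\sigma)\subseteq\mathcal M\setminus\{x\}$. This Horn law holds for all $\Sigma$-revisers and fails at $S$. ∎

### Proof of Theorem 3

(⇒) By Theorem 2, we may use linear revisers. Postulates (U1$\triangledown$)–(U6$\triangledown$) hold for each of them and are preserved by unions. The same is true of (C1$\triangledown$) under (CR1).

Suppose that the first world of $Y$ in a linear order belongs to $X$. After a step under $X$ satisfying (CR3), the first world of $Y$ still belongs to $X$. If (CR1) also holds, it is the same world. This gives (C3$\triangledown$), (C4$\triangledown$) and (C4$^+\triangledown$) in the respective cases.

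(⇐) Fix a state $S$ and write $C(Y)=\mathtt B(S\triangledown Y)$. Call a linear order $w_1<\dots<w_N$ *greedy at $S$* if $w_i\in C(\{w_i,\dots,w_N\})$ for all $i$. By (U5$\triangledown$), the first world of any input $Y$ in a greedy order belongs to $C(Y)$. By (U2$\triangledown$), $C(\mathcal M)=\mathtt B(S)$.

**Lemma 2.** *Let $y_i\in C(Y_i)$ for $i=1,\dots,s$, and suppose that $Y_1\setminus\{y_1\}\supseteq\dots\supseteq Y_s\setminus\{y_s\}$. Then some greedy order makes $y_i$ the first world of $Y_i$ for every $i$.*

*Proof.* List worlds in stages, maintaining that no world of $Y_i\setminus\{y_i\}$ has been listed when stage $i$ begins. If $y_i$ is already listed, do nothing.

Otherwise the set $Z$ of unlisted worlds contains $Y_i$. As long as $C(Z)\not\subseteq Y_i$, list a world of $C(Z)\setminus Y_i$. Eventually $C(Z)\subseteq Y_i\subseteq Z$, so $C(Z)=C(Y_i)$ by (U1$\triangledown$) and (U6$\triangledown$). Now list $y_i$.

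The inclusions in the hypothesis preserve the invariant. After stage $s$, complete the list greedily. ∎

Fix $X$ and write $C'(Y)=\mathtt B(S\triangledown X\triangledown Y)$, so that $C'(\mathcal M)=C(X)$. For the four rows of the table, let $F$ be $\emptyset$, $X$, $\overline X$ and $\mathcal M$, respectively. A linear order $L'$ is a $\Sigma$-successor of a linear order $L$ iff it begins with the $L$-first world of $X$ and
$$p<_Lw\ \Longrightarrow\ p<_{L'}w\qquad(p\in X,\ w\in F).\tag{1}$$

*Forth: every greedy $L$ at $S$ has a successor that is greedy at $S\triangledown X$.* List $X$ as $y_1<_L\dots<_Ly_s$. Put $Y_1=\mathcal M$ and
$$Y_i=\{y_i\}\cup\{w\in F:y_i<_Lw\}\qquad(i\ge2).$$
We have $y_1\in C(X)=C'(Y_1)$. For $i\ge2$, greediness gives $y_i\in C(Y_i)$, and we claim that $y_i\in C'(Y_i)$.

- If $F=\emptyset$, then $Y_i$ is a singleton.
- If $F=X$, use (C1$\triangledown$).
- If $F=\overline X$, use (C4$\triangledown$) and $Y_i\cap X=\{y_i\}$.
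- If $F=\mathcal M$, use (C4$^+\triangledown$).

Lemma 2, applied to $C'$, gives an order that begins with $y_1$ and satisfies (1).

*Back: every greedy $L'$ at $S\triangledown X$ is a successor of a greedy order at $S$.* Let $y_1$ be the first world of $L'$, and let $y_2,\dots,y_s$ list $F\setminus\{y_1\}$ in the order $L'$. Put $Y_1=X$ and
$$Y_i=\{y_i\}\cup\{p\in X:y_i<_{L'}p\}\qquad(i\ge2).$$
We have $y_1\in C'(\mathcal M)=C(Y_1)$. For $i\ge2$, greediness gives $y_i\in C'(Y_i)$. If $y_i\in X$, then (C1$\triangledown$) is available and gives $y_i\in C(Y_i)$. If $y_i\notin X$, then (C3$\triangledown$) is available and gives $C(Y_i)\not\subseteq X$, so again $y_i\in C(Y_i)$. Lemma 2 gives an order in which $y_1$ is first in $X$ and the contrapositive of (1) holds.

Finally, let $x\in\mathtt B(S\triangledown\sigma)$. Choose a greedy order at $S\triangledown\sigma$ beginning with $x$. Apply Back along the prefixes of $\sigma$, and then Forth to all remaining histories. The result is a witness for $(\sigma,x)$. ∎

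### Proof of Lemma 1

Let $Q$ be the order of $S$. Then $\mathtt B(S\triangledown Y)=\min(Y,Q)$, and (U1$\triangledown$)–(U7$\triangledown$) are the usual properties of minimal elements in a finite partial order.

For (U8$\triangledown$), take $S_w=S\triangledown\{w\}$. Its order has least element $w$ and agrees with $Q$ elsewhere. So $\mathtt B(S_w\triangledown Y)$ is $\{w\}$ if $w\in Y$, and is $\min(Y,Q)$ otherwise. If $\mathtt B(S)\subseteq Y$, the union over $w\in\mathtt B(S)$ is $\mathtt B(S)=\min(Y,Q)$. Otherwise it is again $\min(Y,Q)$, since this set contains $\mathtt B(S)\cap Y$.

A move under $X$ changes nothing within $X$ or within $\overline X$, which gives (C1$\triangledown$) and (C2$\triangledown$). A world outside $X$ loses no predecessor, which gives (C3$\triangledown$). A world in $X$ gains no predecessor, which gives (C4$^+\triangledown$) and hence (C4$\triangledown$). ∎

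### A Criterion for Order-Based Operators

A world is *tight* in a linear extension $L$ of $Q$ if it has the same predecessors in $L$ as in $Q$.

**Lemma 3.** *Let $S$ be a state of an order-based operator, and let $Q_\tau$ be the order of $S\triangledown\tau$.*

1. *A linear reviser $(L_\tau)$ fits $S$ iff each $L_\tau$ extends $Q_\tau$.*
2. *For balanced $\Sigma$, the state $S$ is $\Sigma$-decomposable iff, for all $\sigma$ and $y$, some fitting linear $\Sigma$-reviser has $y$ tight in $L_\sigma$.*
3. *If $L$ extends $Q$, then $\mathrm{lex}(L,X)$ extends $\mathrm{lex}(Q,X)$, and tight worlds remain tight.*

*Proof.* (1) If $x<y$ in $Q_\tau$, then $\mathtt B(S\triangledown\tau\triangledown\{x,y\})=\{x\}$. So a fitting reviser puts $x$ before $y$ in $L_\tau$. Conversely, the first world of an extension of $Q_\tau$ is minimal in $Q_\tau$.

(2) A tight minimal world is first, so the condition provides all witnesses. Conversely, let $Y$ consist of the worlds that are not below $y$ in $Q_\sigma$. Then $y\in\mathtt B(S\triangledown\sigma\triangledown Y)$. A linear witness for $(\sigma Y,y)$ puts $y$ first within $Y$ in $L_\sigma$, so $y$ is tight.

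(3) In either order, a world of $X$ retains exactly its predecessors in $X$. A world outside $X$ retains its predecessors and acquires all of $X$. ∎

Every world is tight in some extension of a given partial order. Consequently, a state from which all future steps are lexicographic is DP-decomposable.

### Proof of Theorem 4

Let $X=\{x_1,x_2\}$ and $Y=\{y_1,y_2\}$ be disjoint. In the orders displayed below, any other worlds form a fixed chain above these four.

The states are all partial orders, together with additional states $S_0,\dots,S_{2d+1}$.

- $S_0$ carries the comparisons $x_1<y_1$ and $y_2<x_2$.
- For $i\geq1$, $S_i$ carries $Y\oplus X$ if $i$ is odd, and $X\oplus Y$ if $i$ is even.
- The inputs $Y,X,Y,\dots,Y$ lead from $S_0$ through these states to $S_{2d+1}$.
- $S_{2d+1}\triangledown X$ is the order $Q^*$ with comparisons $x_2<y_1$ and $x_1<y_2$.
- All other steps are lexicographic and lead to states that are partial orders.

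Every step is a move, and only the specified step to $Q^*$ is not lexicographic.

Suppose that $S_0$ is {C2}-decomposable. By Lemma 3, some fitting linear reviser has $y_1$ tight at $Q^*$ at the end of this path. Its order there begins with $x_2,y_1$, so it has $x_2<x_1$ and $y_1<y_2$.

Each input on the path is one of the two pairs. The order within that pair is preserved, because its first world becomes first overall. The order within the other pair is preserved by (CR2). So the initial order contains the cycle $x_1<y_1<y_2<x_2<x_1$, a contradiction. Hence the operator is not $\Sigma$-decomposable.

We compare it with two DP-decomposable order-based operators. The first replaces the exceptional step by a lexicographic one. Its state $S_0$ agrees with ours on all histories of length at most $d$.

The second deletes $S_0$. To see that it is decomposable, start at any $S_i$ with $i\ge1$, choose orders within $X$ and $Y$ freely, and proceed lexicographically. At the exceptional step, every extension of $Q^*$ with these two internal orders is a DP-successor, and at least one exists. So every extension of $Q^*$ occurs in a fitting reviser, and Lemma 3 applies.

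Thus every state of our operator agrees, up to depth $d$, with a state of one of these two operators. By Lemma 1, it satisfies all $\Sigma$-sound postulates of that depth. ∎

### Simulation of Automata

An *automaton* is a nonempty finite list of relations $T_1,T_2,\ldots$ on $\{0,1\}^m$. A word $j_1\dots j_t$ is *fatal* if there is no sequence $x_0,\dots,x_t$ with $(x_{i-1},x_i)\in T_{j_i}$ for all $i$.

A *valuation* $\alpha=(x,u,v)$ consists of $x\in\{0,1\}^m$ and two further bits. It is *live* if $u=v=1$, and *dead* otherwise. Define
$$R_j=\{(\alpha,\alpha'):\ \alpha'\text{ is dead, or }\alpha\text{ is live and }(x,x')\in T_j\}.$$
A sequence following these relations and ending in a live valuation is live throughout. Such a sequence exists exactly when its word is not fatal.

A *presentation* gives each $R_j$ as a CNF $\Phi_j$ in the $2m+4$ variables of $(\alpha,\alpha')$. We require that every clause list exactly $k\ge2$ literals on distinct variables, and that the first clause of $\Phi_1$ begin with $\neg u\lor v$. Let $\lambda$ be the total number of clauses.

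**Lemma 4.** *Given a presentation, there is $N_0=O(m+\log\lambda)$ such that, for every $N=2^n\ge N_0$, one can construct an exception list in time polynomial in $N$ and $\lambda$ whose operator has the following properties.*

1. *If some word is fatal, the operator is not {C1, C2}-decomposable.*
2. *If no word is fatal, the operator is DP-decomposable.*
3. *Suppose that no word of length at most $d+1$ is fatal. Let $H$ contain at most $d$ histories, or only histories of length at most $d$. Then every state agrees on $H$ with a state of a DP-decomposable order-based operator.*

*Proof.*

**Step 1: data.** The *data worlds* are divided into the following *blocks*:

- a singleton $\{o\}$;
- two *banks*, each with one two-element block for each of the $m+2$ variables of a valuation;
- a *selector* $E=\{e_0,\dots,e_{k-1}\}$, indexed modulo $k$.

Name the two worlds of a variable's block by its two literals. In a linear order, a literal $\ell$ is *true* if the world $\ell$ precedes the world $\neg\ell$. Each bank thus stores a valuation.

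Let $D$ be the ordinal sum of the blocks, with $\{o\}$ first and $E$ last. An extension of $D$ is a choice of linear order within each block. We use two routines, each leading from $D$ back to $D$. All their inputs contain $o$, which remains the least data world.

*Reset of a block $G=\{g_1,\dots,g_s\}$.* Obtain $D^i$ from $D$ by replacing $G$ with
$$\{g_1,\dots,g_i\}\oplus\{g_{i+1}\}\oplus\dots\oplus\{g_s\}.$$
Pass through $D^s,D^{s-1},\dots,D^1,D^2,\dots,D^s$. Use the input $\{o,g_1,\dots,g_i\}$ from $D^{i+1}$ to $D^i$, and the input $\{o,g_{i+1}\}$ in the other direction. These steps are moves.

During a reset, a linear DP-reviser can replace any order $\pi$ on $G$ by any order $\pi'$, leaving the other blocks unchanged. At $D^i$, it orders $\{g_1,\dots,g_i\}$ by $\pi$ on the way down and by $\pi'$ on the way up. Every reversed comparison then favours a world in the input over one outside it.

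*Test $i$ of a clause $\ell_0\lor\dots\lor\ell_{k-1}$.* Remove the summand $E$ from $D$. Replace the summand $\{\ell_i,\neg\ell_i\}$ with the order on $\{\ell_i,\neg\ell_i\}\cup E$ whose only comparisons are
$$\ell_i<e_i\qquad\text{and}\qquad e_{i+1}<\neg\ell_i .\tag{2}$$
Enter this *test order* with the input $\{o\}\cup E$. Return to $D$ with the input consisting of all data worlds outside $E$. Both steps are moves.

Fix linear orders within the blocks. A cycle in their union with the test order must use both comparisons in (2). So a common linear extension exists iff
$$e_i\text{ precedes }e_{i+1}\ \Longrightarrow\ \ell_i\text{ is true}.\tag{3}$$
Any such extension can be entered from, and left to, the corresponding extension of $D$ by moves. Indeed, the first step only advances selector worlds past variable worlds, and the second reverses these changes.

**Step 2: the operator.** Form a directed graph, the *program*, with two *hubs* $0$ and $1$. For each hub $h$ and letter $j$, add a separate path from $h$ to $1-h$, called a *round*. In this round, read $\alpha$ from bank $h$ and $\alpha'$ from bank $1-h$.

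The round first resets every block of bank $1-h$. Then, for each clause of $\Phi_j$, it resets $E$ and performs tests $0,\dots,k-1$. Each vertex $a$ thereby has a data order $D_a$, equal to $D$ at the hubs, and each edge has a data input.

There are $O(m\lambda)$ vertices. Give them distinct binary codes of a common length $g=O(\log(m\lambda))$. Add a world $o'$ and $g$ pairs of worlds. Let $K_a$ be the chain that starts with $o'$, continues through these pairs, and ends with any padding needed to reach $N$ worlds. The order within its $i$th pair records the $i$th bit of the code of $a$. The number of worlds needed is
$$N_0=4(m+2)+k+2g+2=O(m+\log\lambda).$$

Let $Q_a$ be the disjoint union of $D_a$ and $K_a$, with no comparisons between them. For each edge $a\to a'$, list the exception $(Q_a,X,Q_{a'})$. Here $X$ consists of the data input, the world $o'$, and the first world of each pair in $K_{a'}$. This is a move, and the minimal worlds are $o,o'$ before and after it.

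Distinct vertices have distinct orders. Distinct edges out of a vertex have distinct inputs, and none of these inputs is $\mathcal M$. So the exception list is well defined.

No $Q_a$ is an ordinal sum of two nonempty parts, since its incomparability graph is connected. A lexicographic step under $\mathcal M$ changes nothing, and any other lexicographic step produces such a sum. Hence no state outside the program ever leads into it. All these outside states are DP-decomposable by Lemma 3.

**Step 3: proof of property 1.** Start at hub $0$, follow a fatal word, and then follow one further round for letter $1$. Consider any fitting linear {C1, C2}-reviser.

Except during its own resets, each block lies wholly inside or wholly outside each input. So (CR1) and (CR2) preserve its internal order. During the tests of a clause, the first selector world $e_i$ precedes $e_{i+1}$, and (3) makes $\ell_i$ true. Thus all clauses are satisfied, and the successive valuations follow the relations $R_j$. The valuation reached after the fatal word is therefore dead.

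Now consider test $0$ of the first clause in the further round, where $\ell_0=\neg u$ and $\ell_1=v$. Suppose that the world $\neg\ell_0$ is tight. Its only predecessor within its summand is then $e_1$. Hence $u$ is true and $e_1$ is first in $E$. Test $1$ forces $v$ to be true as well, so the valuation is live, a contradiction.

No fitting reviser makes this world tight, and Lemma 3 proves property 1.

**Step 4: an unfolded operator.** Unfold the program from a hub into a tree. Declare some of the rounds in the tree *active*. In all other rounds, replace every test order by $D$, keeping the inputs and the chains $K_a$.

This defines an order-based operator whose states are the tree nodes and all partial orders. At a node, an edge input leads to the corresponding child, and $\mathcal M$ leaves the node unchanged. Every other step is lexicographic and leads to a state that is a partial order.

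*Claim. If every stretch of consecutive active rounds on a branch spells a word that is not fatal, this operator is DP-decomposable.*

A *run* on a word $j_1\dots j_t$ is a sequence $\alpha_0,\dots,\alpha_t$ such that $(\alpha_{i-1},\alpha_i)\in R_{j_i}$ whenever round $i$ is active. Every sequence of dead valuations is a run, and every run can be continued with dead valuations. By the hypothesis, every word also has a run that is live throughout: treat each maximal active stretch separately. We obtain two facts.

- **(A)** Any value of one variable of one $\alpha_i$ occurs in some run, since a dead run suffices.
- **(B)** Any values of two distinct variables of $(\alpha_{t-1},\alpha_t)$ occur together in some run. Use a live run if the requirement is $u=v=1$ or $u'=v'=1$, and a dead run otherwise.

Let $\pi_f$ be the selector order $e_f<e_{f-1}<\dots<e_{f+1}$. In it, $e_i$ precedes $e_{i+1}$ exactly when $i=f$. So $\pi_f$ satisfies (3) for all tests of a clause whenever $\ell_f$ is true.

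A run yields fitting linear DP-revisers as follows. Store $\alpha_0$ in the bank of the starting hub, and order the other blocks arbitrarily. In each round, use the resets to store the next valuation. For each clause, reset the selector to some $\pi_f$, with $\ell_f$ true if the round is active. At an active test, choose any extension with the current block orders.

Throughout the tree, keep the chain entirely before the data worlds, or keep it entirely after them. On rounds that branch off or continue the chosen word, proceed in the same way with dead valuations. On input $\mathcal M$, keep the order. On leaving the tree, proceed lexicographically. All these steps are moves by Steps 1 and 2.

It remains to make a given world $y$ tight at a given node. Choose the word whose last round contains the node, or the empty word for the root. If $y$ is in the chain, put the chain first. Otherwise put the data first, so that it suffices to make $y$ tight within its summand.

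Suppose that this summand lies within one block. It is enough to put $y$ first in the block order currently in use, which during a reset is the old or the new order. For a literal, this requires that literal to be true. For $y=e_f$, it requires at most that $\ell_f$ be true in the clause for which the selector order was chosen. Fact (A), or the freedom in the initial orders, provides this.

Otherwise the summand is the one in (2), in an active round. There are three cases.

- If $y=e_f$ with $f\ne i$, make $\ell_f$ true, choose $\pi_f$, and begin the summand with $e_f$.
- If $y$ is $\ell_i$ or $e_i$, make $\ell_i$ true, choose $\pi_i$, and begin with $\ell_i,e_i$.
- If $y=\neg\ell_i$, make $\ell_i$ false and $\ell_{i+1}$ true, choose $\pi_{i+1}$, and begin with $e_{i+1},\neg\ell_i$.

Fact (B) provides the required run. In each case, the stated beginning is closed downwards under the block orders and (2), so it can be completed to an extension. It makes $y$ tight.

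Lemma 3(3) handles histories that leave the tree. So the root is decomposable, and hence so are all nodes. The remaining states are purely lexicographic. This proves the Claim.

**Step 5: proofs of properties 2 and 3.** If no word is fatal, make all rounds active. The root then agrees with its hub on every history, so both hubs are DP-decomposable. Every program state is reachable from a hub, which proves property 2.

For property 3, states outside the program agree with those of the purely lexicographic operator. Given a program state $Q_a$, unfold from a hub so that a copy $\nu$ of $a$ is the root or lies in a first round.

For each $\sigma\in H$, follow $\sigma$ from $\nu$, and let $\nu_\sigma$ be the last tree node visited. If $\nu_\sigma$ is a test node, activate its round. Activate no other rounds. Each $\nu_\sigma$ then carries its original order, and all subsequent steps of $\sigma$ are lexicographic. So $\nu$ and $Q_a$ agree on $H$.

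If $|H|\le d$, at most $d$ rounds are active. If all histories in $H$ have length at most $d$, only the first $d+1$ rounds of a branch can be active. In both cases the Claim applies. ∎

### Proof of Theorem 5

(1) We use a binary counter. Identify $\{0,1\}^m$ with $\{0,\dots,2^m-1\}$, and take one letter for each number $j$ in this set. This letter sends each $i>j$ to itself, sends $j$ to all smaller numbers, and sends each $i<j$ to all numbers.

Give a set $A$ of numbers the value $\sum_{i\in A}2^i$, and consider its image under letter $j$.

- If $j<\min A$, the set is unchanged.
- If $j=\min A$, its value decreases by exactly one.
- If $j>\min A$, it becomes the full set.

A word is fatal iff it takes the full set to the empty set. So the shortest fatal word has length $2^{2^m}-1$.

Present each $R_j$ with one clause of length $k=2m+4$ for each pair outside it. A pair with $u=1$, $v=0$ and $\alpha'$ live supplies the required first clause. Then $\lambda\le2^{3m+4}$, so $N_0=O(m)$. For large $N$, we can therefore take $m$ proportional to $N$.

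By Lemma 4(1), the resulting operator is not $\Sigma$-decomposable. Let $d=2^{2^m}-3$. A violation of a postulate of depth or width at most $d$ is determined by the beliefs on a set $H$ as in Lemma 4(3). The same violation would thus occur in a DP-decomposable order-based operator. By Lemma 1, the postulate would not be $\Sigma$-sound.

(2) Fix a plain operator. Let $s\le2^{N^2}$ be the number of partial orders, and $t\le N^N$ the number of total preorders.

Let $W_0(Q)$ consist of the total preorders whose minimal worlds lie in $\mathtt B(Q)$. Let $W_{i+1}(Q)$ consist of the members of $W_0(Q)$ that have, for every $X$, a $\Sigma$-successor under $X$ in $W_i(Q\triangledown X)$. These sets decrease, and they stabilize at $W=W_{st}$.

A reviser fitting $Q$ has its preorder at $\tau$ in $W(Q\triangledown\tau)$. Conversely, any sequence of successors that stays in these sets along one history extends to a fitting reviser.

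For the empty history $\epsilon$, put $\Lambda_\epsilon=W(Q)$. Let $\Lambda_{\sigma X}$ consist of the successors under $X$ of members of $\Lambda_\sigma$ that lie in $W(Q\triangledown\sigma\triangledown X)$. Then $Q$ is $\Sigma$-decomposable iff, for all $\sigma$,
$$\mathtt B(Q\triangledown\sigma)=\bigcup_{\le\,\in\Lambda_\sigma}\min(\mathcal M,\le).\tag{4}$$
The pair $(Q\triangledown\sigma,\Lambda_\sigma)$ and the next input determine the next pair. So if (4) ever fails, it fails for some $\sigma$ of length less than $s2^t$. Let $x$ be a world missing from its right side, and put
$$H=\{\tau\rho:\ \tau\text{ is a prefix of }\sigma,\ |\rho|\le st\}.$$

Suppose that a union of $\Sigma$-revisers agrees with $Q$ on $H$. One of them has $x$ among its beliefs at $\sigma$. At each prefix $\tau$ of $\sigma$, its preorder lies in $W_{st}(Q\triangledown\tau)=W(Q\triangledown\tau)$. So its preorder at $\sigma$ lies in $\Lambda_\sigma$, a contradiction.

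Therefore "the state does not agree with $Q$ on $H$" is a postulate that holds in all $\Sigma$-decomposable operators and fails in the given one. Its depth is at most $s2^t+st$, and its width is at most $s2^t\cdot2^{N(st+1)}$. Both are $2^{2^{O(N^2)}}$. Take one such postulate for each plain operator that is not $\Sigma$-decomposable. ∎

### Proof of Theorem 6

*Membership.* The sets $W(Q)$ above can be computed in space $2^{O(N^2)}$. To find a failure of (4), guess $Q$ and then guess $\sigma$ one input at a time, storing only the current pair. By Savitch's theorem (1970), nondeterministic exponential space equals EXPSPACE, which is closed under complement.

*Hardness.* We use the encoding of computations from Meyer and Stockmeyer (1972). Fix a deterministic exponential-space machine and an input word. Write its computation as an infinite string of configurations, repeating a halting configuration forever. Each configuration, with its separator, has the same exponential length $L$. Every symbol after the first $L+1$ is a fixed function of the symbols $L-1$, $L$ and $L+1$ positions earlier.

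Consider the nondeterministic finite automaton that accepts a string if it has a wrong symbol among its first $L+1$, violates this rule somewhere, or contains no accepting machine state. It needs only a counter up to $L+1$ and a constant number of stored symbols. So its states have polynomially many bits, and its transitions are given by circuits constructible in polynomial time. It rejects some string iff the machine accepts.

We now adapt a device of Kao, Rampersad, and Shallit (2008). Add an extra accepting state with a loop on each existing letter. Then add a letter $\#$ leading from every accepting state to the initial state. If $\omega$ was rejected, then $\#\omega\#$ is fatal. If no string was rejected, every word can be read by starting in the extra state and following an accepting run after each $\#$. Thus a fatal word exists iff the machine accepts.

Append the values of the circuit gates to the target state of each transition, and ignore these bits in the source state. This preserves the fatal words and expresses each $T_j$ as a CNF with at most three literals per clause. To obtain $\Phi_j$, add $\neg u'\lor\neg v'$ to each clause of
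$$(\neg u\lor v)\land u\land v\land T_j ,$$
and pad each clause to five literals by splitting on variables that it does not contain. This is a presentation of polynomial size.

Apply Lemma 4 with $N$ the least power of two that is at least $N_0$. If the machine accepts, the operator is not {C1, C2}-decomposable. Otherwise it is DP-decomposable. Hence it is $\Sigma$-decomposable exactly when the machine does not accept. Since EXPSPACE is closed under complement, this proves hardness. ∎
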